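# Offline Reinforcement Learning: Role of the Number of Aggregated States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Rakhlin, Sekhari and Wei (2024) tied the cost of offline policy evaluation under realizability to an *aggregated* concentrability coefficient. They showed that it can be $2^{\Omega(H)}$ at horizon $H$ when the ordinary all-policy coefficient $C$ is $O(H^3)$. We determine how large this gap can be. The answer depends on the number $m$ of aggregated states per layer.

1. For $m\ge3$, the largest aggregated coefficient is $\exp(\Theta(\Lambda))$, where $\Lambda=H\log C\cdot\min\{1,\,m\log C/\log H\}$. Three aggregated states and $C=16$ already give $\exp(\Omega(H/\log H))$, and no constant $m$ and $C$ give more.
2. For $m=2$, an exponential gap is possible exactly when $C=\Omega(H)$.
3. For $3\le m\le H$, the minimax sample complexity of policy evaluation and of policy optimization from admissible data is also $\exp(\Theta(\Lambda))$. The same holds for trajectory data once $C\gtrsim\log^2H$. For $m=2$, evaluation costs $H^{\Theta(C)}$ at fixed accuracy and large fixed $C$.

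## 1 Introduction

Offline reinforcement learning (RL) asks for the value of a policy, or for a good policy, using data that someone else collected. When there are many states, the simplest way to generalize is to group them into a few *cells* and treat each cell as one state. This is consistent whenever the relevant $Q$-function is constant on cells (Li et al., 2006). The same device underlies the BVFT algorithm for arbitrary realizable function classes (Xie and Jiang, 2021).

Consistency does not bound the sample size. Estimation errors propagate along the aggregated dynamics, which can lead to places that neither the data nor any real policy often visits. Jia et al. (2024) measured this effect by the aggregated concentrability coefficient $\bar{\mathsf C}$, and proved upper and lower sample complexity bounds in terms of it.

Their exponential lower bounds under realizability rest on one example. It has two cells per layer, its data cover every policy within a factor $C=O(H^3)$, and $\bar{\mathsf C}=2^{\Omega(H)}$. In the other direction, their results give $\bar{\mathsf C}\le C^H$. With constant coverage and a handful of cells, this leaves every growth rate from constant to exponential open.

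> *If the data cover every policy within a factor $C$, how much coverage can be lost by aggregating each layer into $m$ cells?*

We answer this question up to absolute constants in the exponent. For $m\ge3$ the worst case is $\exp(\Theta(\Lambda))$, where

$$\Lambda=\Lambda(m,C,H):=H\log C\cdot\min\Big\{1,\frac{m\log C}{\log H}\Big\}.$$

We then show that this loss is statistical, so no algorithm avoids it. The table summarizes the results at constant accuracy. Its last column is for admissible data and a sufficiently large constant $C$.

| Cells per layer | Least $C$ that allows $\bar{\mathsf C}=2^{\Omega(H)}$ | Sample complexity of evaluation |
|---|---|---|
| $m=2$ | $\Theta(H)$ | $H^{\Theta(C)}$ |
| $3\le m\le\log H$ | $\exp\big(\Theta(\sqrt{(\log H)/m})\big)$ | $\exp(\Theta(mH/\log H))$ |
| $\log H\le m\le H$ | $O(1)$ | $\exp(\Theta(H))$ |

So the coverage $H^3$ in the example of Jia et al. can be improved to $H$, and no further, while keeping two cells. A third cell brings it down to $\exp(\Theta(\sqrt{\log H}))$. Reaching constant coverage takes $\Theta(\log H)$ cells. The limits on improvement come from a new upper bound on $\bar{\mathsf C}$, which holds for arbitrarily large state spaces.

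## 2 Preliminaries

Logarithms are natural. The constants $c,C_0,H_0$ and those hidden in $O,\Omega,\Theta$ are absolute.

### 2.1 Markov Decision Process

A *Markov Transition Model* $M$ has finite layers $\mathcal X_1,\dots,\mathcal X_H$, actions $\{a_1,a_2\}$, a transition kernel $T$ and an initial law $\rho$. We delete states that no policy reaches, and write $d_h^\pi$ for the occupancy measure of $\pi$ at layer $h$.

An MDP adds rewards in $[-1,1]$, whose law may depend on the state, the action and the next state. The evaluation policy $\pi_e$ always plays $a_1$.

### 2.2 Offline Data and Concentrability

The data come from a logging policy $\pi_b$, and $\mu_h=d_h^{\pi_b}$. An *admissible sample* consists of one independent tuple $(x,a,r,x')$ per layer, with $(x,a)\sim\mu_h$. A *trajectory sample* is one episode of $\pi_b$. We assume all-policy concentrability:

$$d_h^\pi(x,a)\le C\,\mu_h(x,a)\qquad\text{for all }\pi,h,x,a.\tag{1}$$

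An aggregation scheme $\Phi$ partitions each $\mathcal X_h$ into a set $\Phi_h$ of cells. The aggregated kernel is

$$\bar T(\phi'\mid\phi,a)=\frac{\sum_{x\in\phi}\mu_h(x,a)\,T(\phi'\mid x,a)}{\mu_h(\phi,a)}.$$

The *aggregated chain* starts in the cell of a draw from $\rho$ and moves by $\bar T(\cdot\mid\cdot,a_1)$. Let $\bar d_h$ be its law at layer $h$. Following Jia et al. (2024), define

$$\bar{\mathsf C}_\varepsilon=\max\Big\{\frac{\bar d_h(\mathcal I)}{\mu_h(\mathcal I,a_1)}\;:\;h\le H,\ \mathcal I\subseteq\Phi_h,\ \bar d_h(\mathcal I)\ge\varepsilon\Big\}.$$

We call $(M,\Phi,\pi_b)$ an *$(m,C)$-model* if (1) holds and every layer has at most $m$ cells. Let $G_\varepsilon(m,C,H)$ be the supremum of $\bar{\mathsf C}_\varepsilon$ over $(m,C)$-models of horizon $H$. Example 1 of Jia et al. is a $(2,8H^3)$-model.

Covering only $\pi_e$ would make this supremum infinite. To see this, let the two actions at a single initial state lead to $x$ and $x'$, which share a cell. Let these lead to $y$ and $y'$, which lie in different cells. Log uniformly, except that $\pi_b(a_1\mid y')=t\le1/2$. Then $\pi_e$ is covered within a factor $4$, but $\bar{\mathsf C}_{1/2}\ge1/t$.

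### 2.3 Offline Evaluation and Optimization Problems

The learner faces an MDP built on an $(m,C)$-model. It knows $\Phi$, but not the dynamics, the rewards or $\pi_b$. Let $Q=Q^{\pi_e}$ for evaluation and $Q=Q^\star$ for optimization. The realizability assumption is that each $Q(\cdot,a)$ is constant on cells and takes values in $[-1,1]$.

For evaluation, the learner must estimate $V^{\pi_e}(\rho)$ within $\varepsilon$. For optimization, it must return an $\varepsilon$-optimal policy. The *sample complexity* is the least number of samples with which some learner succeeds with probability at least $3/4$ on every such problem.

## 3 How Large Can Aggregated Concentrability Be?

### 3.1 Two Cells

**Theorem 3.1.** *Let $C\ge2$, $H\ge2$, $\varepsilon\in(0,1)$ and $p_\varepsilon=1-\varepsilon^{1/(H-1)}$. Then*

$$\big(1+(C-2)p_\varepsilon\big)^{H-1}\le G_\varepsilon(2,C,H)\le2C^2H\big(1+Cp_{\varepsilon/2}\big)^{H-1}\le2C^2H\,(2/\varepsilon)^C.$$

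The upper bounds are proved in Appendix B.2. The lower bound comes from the following example.

**Example 1.** Let $p=p_\varepsilon$. Each layer has a live cell $\{\text{good},\text{bad}\}$ and an absorbing dead state. Under either action, good leads to the next live cell and bad leads to the dead state. Episodes start in the live cell. On each entry to that cell, the state is good with probability $u=(1-p)/(1+(C-2)p)$. The logging policy plays $a_1$ with probability $1-1/C$ at good and $1/C$ elsewhere.

Actions do not affect the state, so (1) holds. The aggregated chain dies with probability $p$ per step, so $\bar d_H(\text{live})=\varepsilon$. Meanwhile $\mu_H(\text{live},a_1)\le u^{H-1}$, which gives the claimed ratio.

### 3.2 Three or More Cells

**Theorem 3.2.** *For $H\ge H_0$, $m\ge3$, $C\ge16$ and $e^{-\sqrt H}\le\varepsilon\le1/2$,*

$$\log G_\varepsilon(m,C,H)=\Theta\big(\Lambda(m,C,H)\big).$$

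The upper bound follows from Theorem 5.1. The lower bound uses a schedule that will also serve for trajectory data.

**The ladder.** Fix an integer $k\ge1$ and $\theta\in(0,2^{-1/2}]$. Define

$$\delta=\frac{7\theta}{1+6\theta},\qquad L=\min\big\{\ell\ge1:\ e\ell\,\delta^{\ell-1}\le\tfrac12H^{-1/k}\big\},\qquad j=\Big\lfloor\frac{H-2}{L+1}\Big\rfloor.$$

Layer 1 is a single root state. Later layers have cells numbered $0,\dots,k+1$. The steps from layer 2 onward form $j$ rounds, each made of $L$ *recovery steps* followed by one *ageing step*. Any leftover steps are recovery steps.

The *ageing rule* acts on $\{0,\dots,k+1\}$. It keeps $0$ at $0$ with probability $\theta$ and otherwise sends it to $1$. It sends every $i\ge1$ to $\min\{i+1,k+1\}$.

**Example 2.** Take $k=\min\{m-2,\lceil\log H\rceil\}$ and $\theta=\sqrt{8/C}$.

- **States.** After the root, a state is an age $i\in\{0,\dots,k+1\}$ together with a flag $b\in\{0,1\}$. It lies in cell $\min\{i+b,k+1\}$.
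- **Root.** Action $a_1$ leads to age $0$, and $a_2$ leads to age $k+1$. The flag is uniform.
- **Ageing steps.** Under either action, the age follows the ageing rule and the flag is unchanged.
- **Recovery steps.** The age is unchanged. Action $a_2$ redraws the flag uniformly. If $b=1$ and $i<k$, action $a_1$ clears the flag with probability $1-\theta$. Otherwise $a_1$ changes nothing.
- **Logging policy.** It plays $a_1$ with probability $\theta^2$ when $b=0$, and with probability $1/2$ when $b=1$ or at the root.

For $m=3$ and $C=16$, this model has at most six states per layer and a uniformly random logging policy.

**Proposition 3.3.** *For $H\ge H_0$, Example 2 is an $(m,C)$-model. Let $\mathcal I$ consist of the cells $0,\dots,k$ of layer $H$. Then $\bar d_H(\mathcal I)\ge1/2$ and $d_H^{\pi_b}(\mathcal I)\le\exp(-\Omega(\Lambda))$.*

We sketch the argument here and give the details in Appendix C. No policy can slow ageing, so the true mass below age $k+1$ eventually shrinks by a factor $\theta$ per round. A flag only makes a state look one step older than it is.

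Among the logged $a_1$-transitions out of a cell, flagged states are well represented, and they appear to grow younger when the flag clears. The aggregated chain applies this apparent recovery to the whole cell, afresh at every step. To reach the top cell it must miss about $kL$ chances to recover, which has probability $C^{-\Omega(kL)}$. Rounds of length $L\approx1+\log H/(k\log C)$ therefore keep it below the top, and $\log\bar{\mathsf C}$ grows by order $\log C$ in each round.

## 4 Main Lower Bounds

Jia et al. turn a large aggregated coefficient into a statistical lower bound by adding three cells per layer. Their proof also loses a factor $H$ in accuracy. Our results are sensitive to a single cell, so we give a variant of their reduction that adds no cells and keeps the accuracy constant (Lemma D.1). For this we let rewards depend on the next state, which their construction does not need.

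### 4.1 Admissible Data

**Theorem 4.1.** *Let $H\ge H_0$, $m\ge3$, $C\ge16$ and $\varepsilon\le1/50$. Policy evaluation and policy optimization each require $\exp(\Omega(\Lambda))$ admissible samples. This holds even if the learner is also given two functions, one of which is $Q$.*

At $C=16$ the logging policy is uniform, so revealing it does not help.

### 4.2 Trajectory Data

In Example 2, the past of a trajectory carries information about the current flag. To remove this information we draw a fresh flag at each layer, and let the logging policy depend on it. Recoveries are then real, but they are rare, and they are over-represented among the $a_1$-transitions. No layers need to be replicated.

**Theorem 4.2.** *Let $H\ge H_0$ and $\varepsilon\le1/50$. The following hold for trajectory data and for admissible data, even if the learner is given two functions, one of which is $Q$.*

*(a) If $m\ge3$ and $C\ge C_0(1+(\log H)/m)^2$, both tasks require $\exp(\Omega(\Lambda))$ samples.*

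*(b) If $m\ge3$ and $C\ge16$, both tasks require $\frac14\exp\big(\Omega(H^{1-c/C}/\log H)\big)$ samples.*

*(c) If $m=2$ and $2\le C\le\sqrt H$, evaluation requires $\frac14H^{C/28-1}$ samples.*

For instance, three cells and $C=\exp(\sqrt{\log H})=H^{o(1)}$ force $2^{\Omega(H)}$ trajectories at constant accuracy. Both theorems are proved in Appendix D.

## 5 Upper Bound

The next theorem shows that the ladder is extremal, up to constants in the exponent.

**Theorem 5.1.** *For every $(m,C)$-model with $C\ge2$ and $H\ge2$, and every $\varepsilon\in(0,1)$,*

$$\log\bar{\mathsf C}_\varepsilon\le\min\Big\{H\log C,\ \ O\Big(\frac{mH\log^2C}{\log H}+H^{1/3}\log\frac1\varepsilon\Big)\Big\}.$$

The proof, in Appendix B, is an area argument. Let $g(\phi)$ be the aggregated probability of reaching the poorly covered set from $\phi$. This is a martingale for the aggregated chain. Concentrability implies that the data mass above a threshold on $g$ can decay only through transitions that lower $g$ above that threshold.

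A martingale at distance $u$ below its maximum moves by $O(u)$ on average. A cell at that distance therefore matters only for thresholds at distances between about $u$ and $Cu$. At each such threshold it lowers the logarithm of the mass by $O(\log C)$. In logarithmic coordinates, each of the $mH$ cells thus clears an area $O(\log^2C)$. The area to be cleared is of order $\log\bar{\mathsf C}\cdot\log H$. The main complication is that the relevant maximum of $g$ changes with the scale of the data mass.

**Theorem 5.2.** *Let $C\ge2$, $H\ge2$ and $\varepsilon\le1/2$. For both tasks and both data models, the sample complexity is at most*

- *$\exp(O(\Lambda))$, if $3\le m\le H$ and $\varepsilon\ge e^{-\sqrt H}$;*
- *$(H/\varepsilon)^{O(C)}$, if $m=2$.*

*A further factor $O(\log(1/\zeta))$ reduces the failure probability to any $\zeta\le1/4$.*

The algorithm is dynamic programming on cell averages (Appendix E). Aggregating by pairs of functions, as in BVFT, extends the guarantee to unknown aggregations.

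**Corollary 5.3.** *Assume (1) with $C\ge2$, and let $e^{-\sqrt H}\le\varepsilon\le1/2$. Let $\mathcal F$ be a finite class of $[-1,1]$-valued functions that contains $Q^{\pi_e}$. Suppose each $f(\cdot,a_1)$ takes at most $q$ values per layer, where $2\le q\le\sqrt H$. Then $\exp(O(\Lambda(q^2,C,H)))\log(2|\mathcal F|)$ samples suffice for evaluation to accuracy $3\varepsilon$.*

## 6 Conclusion

Under all-policy concentrability, the number of cells determines the worst-case cost of aggregation. At fixed coverage, this cost is polynomial in the horizon with two cells and nearly exponential with three. It becomes fully exponential only with logarithmically many cells.

**Trajectory data at very small coverage.** Our trajectory bounds need not match when $C<C_0(1+(\log H)/m)^2$. For three cells and constant $C$, the logarithm of the sample complexity lies between the orders $H^{1-c/C}/\log H$ and $H/\log H$. We do not know whether trajectories help in this range.

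**Known logging policies.** Theorem 4.2 uses the fact that $\pi_b$ is unknown. The trajectory construction of Jia et al. does not rely on this. Our trajectory lower bounds make no claim about learners who are given the logging probabilities.

**Testing with finite memory.** Theorem 5.1 has a consequence outside RL. Consider a time-varying randomized automaton with $m$ states that reads $H-1$ i.i.d. symbols from a finite alphabet. Suppose $P_0/P_1\in[1/\gamma,\gamma]$ with $\gamma\ge2$. If the automaton accepts with probability at least $1/2$ under $P_0$, then it accepts with probability at least $\exp(-O(mH\log^2\gamma/\log H))$ under $P_1$. To see this, apply Appendix B to the chain of (memory, next symbol) pairs under $P_1$, with the memory as the cell. Take $\nu_h$ to be its law multiplied by $P_0/(\gamma P_1)$, and $C=\gamma^2$.

## Appendix A. Related Works

**Lower bounds in offline RL.** Chen and Jiang (2019) conjectured that realizability and concentrability do not suffice for efficient learning, and Foster et al. (2022) proved it. For policy-induced data, the bound of Foster et al. is at most $2^{C/32}$. It therefore needs a growing $C$, as does the example of Jia et al. (2024). Hiding latent states behind a random assignment of observations, which we do in Lemma D.1, comes from these two papers. Liu et al. (2026) prove lower bounds for optimization under partial coverage. Tkachuk et al. (2024, 2025) obtain polynomial upper bounds from trajectories when the values of all policies are linearly realizable.

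**Coverage under aggregation.** Xie and Jiang (2021) showed that every aggregation inherits pushforward concentrability, and discussed why ordinary concentrability does not fit their analysis. Amortila et al. (2026) relate aggregated concentrability to a coverage parameter for linear evaluation. Jiang and Xie (2025) survey the area. We know of no earlier bound on $\bar{\mathsf C}$ that exploits the number of cells.

**Finite-memory testing.** The ladder combines two classical ideas: the saturating counter of Hellman and Cover (1970), and the timed runs of Cover (1969). The jump from two cells to three parallels the result of Koplowitz (1975) that three states are needed to distinguish two coins with vanishing error. Tay et al. (2008) proved that the Bayes error of a tandem network decays subexponentially. The statement in Section 6 concerns one error probability when the other may stay constant. Our area argument is in the spirit of the length-times-width bound of Moore and Shannon (1956) for relay networks.

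## Appendix B. Upper Bounds on Aggregated Concentrability

### B.1 Setup

Fix a deterministic policy $\pi$. Let $P$ be its transition kernel, and let $\nu_h(x)=\mu_h(x,\pi(x))$. Write $P^{t-h}$ for the kernel from layer $h$ to layer $t$. Then

$$\rho P^{t-1}\le C\nu_t\qquad\text{and}\qquad\nu_hP^{t-h}\le C\nu_t\qquad(h\le t).\tag{2}$$

The first inequality is (1) for $\pi$. For the second, use $\nu_h\le d_h^{\pi_b}$ and apply (1) to the policy that switches from $\pi_b$ to $\pi$ at layer $h$.

This appendix uses only (2), so it applies to any chain with at most $H$ layers that satisfies (2). States with $\nu_h(x)=0$ are never entered and can be deleted. Here $\bar T(\cdot\mid\phi)$ denotes the $\nu_h$-weighted average of $P$ over $\phi$. We write $\nu(\phi)$ for the mass of a cell and $\nu_h[f]=\sum_{\phi\in\Phi_h}\nu(\phi)f(\phi)$. By (2),

$$\nu_h[1]\ge1/C,\qquad\nu_h\bar T\le C\nu_{h+1}.\tag{3}$$

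Induction gives $\bar d_h\le C^h\nu_h$, and hence $\bar{\mathsf C}_\varepsilon\le C^H$.

Fix a layer $h^\star$ and a set $\mathcal I\subseteq\Phi_{h^\star}$ with $v:=\bar d_{h^\star}(\mathcal I)\ge\varepsilon$. Discard all later layers. We must bound $v/\nu(\mathcal I)$. Let $g_h(\phi)$ be the probability that the aggregated chain reaches $\mathcal I$ from $\phi\in\Phi_h$. Then

$$g_h=\bar Tg_{h+1},\qquad g_{h^\star}=\mathbf 1_{\mathcal I},\qquad\rho[g_1]=v.$$

We drop the layer index when the cell determines it.

**Lemma B.1.** *Let $w\ge0$ be a function on cells with $w_h\le\bar Tw_{h+1}$ and $w_{h^\star}\le\mathbf 1_{\mathcal I}$. Define*

$$D_h=\sum_{\phi\in\Phi_h}\sum_{\phi'}\nu(\phi)\bar T(\phi'\mid\phi)\big(w(\phi)-w(\phi')\big)_+,\qquad R_h=\nu(\mathcal I)+\sum_{t=h}^{h^\star-1}D_t.$$

*Then $\rho[w_1]\le CR_1$, and for $h<h^\star$,*

$$\nu_h[w_h]\le\nu_h[\bar Tw_{h+1}]\le CR_{h+1}.$$

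*In particular, $\nu(\phi)w(\phi)\le CR_1$ for every cell.*

*Proof.* View $w$ as a function on states. Along every path,

$$w(x_{h+1})\le w(x_{h^\star})+\sum_{t=h+1}^{h^\star-1}\big(w(x_t)-w(x_{t+1})\big)_+.$$

Integrate over the true chain started from $\nu_h$. The left side gives $\nu_h[\bar Tw_{h+1}]$. By (2), the measure of $(x_t,x_{t+1})$ is at most $C\nu_t(x_t)P(x_{t+1}\mid x_t)$. So the $t$-th summand gives at most $CD_t$, and $w(x_{h^\star})$ gives at most $C\nu(\mathcal I)$.

The same argument, telescoping from layer 1 under $\rho$, gives $\rho[w_1]\le CR_1$. The last claim follows because $R_h$ is nonincreasing and $\nu_{h^\star}[w_{h^\star}]\le R_{h^\star}$. ∎

### B.2 Proof of the Upper Bounds in Theorem 3.1

If $\mathcal I=\Phi_{h^\star}$, then $v/\nu(\mathcal I)\le C$ by (3). Assume otherwise. Set

$$\ell_h=\min g_h,\qquad w_h=g_h-\ell_h,\qquad\Delta_h=\max w_h.$$

Then $\ell_h$ is nonincreasing, $\ell_{h^\star}=0$ and $\Delta_{h^\star}=1$. Also $\bar Tw_{h+1}=w_h+\ell_h-\ell_{h+1}$, so Lemma B.1 applies. Together with (3), it gives

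$$\ell_h-\ell_{h+1}\le C^2R_{h+1}.\tag{4}$$

Suppose $h<h^\star$ and $\Delta_h>0$. Then $w_h$ equals $\Delta_h$ on one cell and $0$ on the other. Let $p_h$ be the probability of moving from the positive cell to the cell where $w_{h+1}=0$. The inequality $w_h\le\bar Tw_{h+1}$ gives $\Delta_h\le(1-p_h)\Delta_{h+1}$. Hence $D_h=p_h\nu_h[w_h]\le Cp_hR_{h+1}$, and so $R_h\le(1+Cp_h)R_{h+1}$.

Let $s$ be the first layer with $\Delta_s\ge v/2$. Then $\prod_{h=s}^{h^\star-1}(1-p_h)\ge\varepsilon/2$. Pad these $p_h$ with zeros to make $H-1$ terms. By the AM–GM inequality, their average is at most $p_{\varepsilon/2}$. A second use of AM–GM gives

$$R_s\le\nu(\mathcal I)(1+Cp_{\varepsilon/2})^{H-1}.$$

If $s=1$, then $v=\rho[w_1]+\ell_1\le C^2HR_1$ by Lemma B.1 and (4). If $s>1$, then (4) gives

$$v\le\max g_{s-1}=\ell_{s-1}+\Delta_{s-1}\le C^2HR_s+v/2.$$

In both cases $v\le2C^2HR_s$, which proves the first upper bound. The second follows from $p_{\varepsilon/2}\le\log(2/\varepsilon)/(H-1)$. ∎

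### B.3 Counting the Cells in a Band

Let $N$ be the total number of cells. Give each cell the weight $\omega(\phi)=\nu(\phi)g(\phi)$, and define

$$\tau(\lambda)=\max\{g(\phi):\omega(\phi)\ge\lambda\},\qquad J=\int_0^{2C}\frac{\log(1+z)}{z}\,dz=O(\log^2C).$$

The maximum ranges over the cells of all layers. The next lemma says that if $\tau$ barely changes across a band of weights, then many cells have weights in that band.

**Lemma B.2.** *Let $\lambda>\lambda'\ge\nu(\mathcal I)$ and $\eta\in(0,1/2)$. Suppose that some cell has weight at least $\lambda$, and that $\tau(\lambda)\ge(1-\eta)\tau(\lambda')$. Then the number $B$ of cells with weight in $[\lambda',\lambda)$ satisfies*

$$BJ+\frac12\ \ge\ \log\frac1{2\eta}\cdot\log\frac{\eta\lambda}{2eC^3N^2\lambda'}.$$

*Proof.* Write

$$\tau=\tau(\lambda'),\qquad R^+=\frac{\eta\lambda}{C^2N},\qquad R^-=2CN\lambda'.$$

If $R^+\le R^-$, the right side of the claim is negative, so assume $R^+>R^-$. Call a cell *heavy* if $\omega\ge\lambda$, *light* if $\omega<\lambda'$, and *medium* otherwise. For a cell that is not light, write $g(\phi)=(1-u_\phi)\tau$, where $u_\phi\ge0$.

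Fix $y\in[2\eta,1]$ and let $w=(g-(1-y)\tau)_+$. Lemma B.1 applies to $w$ by Jensen's inequality. On cells that are not light, $w(\phi)=(y-u_\phi)_+\tau$.

*Step 1: $R_h$ falls from $R^+$ to $R^-$.* A heavy cell attaining $\tau(\lambda)$ has $w\ge\eta\tau\ge\eta g$. So $CR_1\ge\eta\lambda$, and in particular $R_1\ge R^+$. Also $R_{h^\star}=\nu(\mathcal I)\le R^-$.

Put $S_h=\max\{R_h,R^-\}$, so that $S_h\le S_{h+1}+D_h$. Telescoping from the last layer with $R_h\ge R^+$ gives

$$\log\frac{R^+}{R^-}\le\sum_{h:\,R_{h+1}<R^+}\log\Big(1+\frac{D_h}{S_{h+1}}\Big).\tag{5}$$

*Step 2: the contribution of one cell.* Let $r(\phi)=\sum_{\phi'}\bar T(\phi'\mid\phi)(w(\phi)-w(\phi'))_+$, so that $D_h=\nu_h[r]$. Always $r(\phi)\le w(\phi)\le g(\phi)$. A light cell therefore contributes at most $\lambda'$ to $D_h$.

Now let $\phi$ be medium or heavy. Since $g$ is a martingale,

$$\begin{aligned}r(\phi)&\le\sum_{\phi'}\bar T(\phi'\mid\phi)\big(g(\phi)-g(\phi')\big)_+=\sum_{\phi'}\bar T(\phi'\mid\phi)\big(g(\phi')-g(\phi)\big)_+\\&\le u_\phi\tau+\sum_{\phi'\text{ light}}\bar T(\phi'\mid\phi)g(\phi').\end{aligned}$$

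We also have $\min\{w(\phi),u_\phi\tau\}\le w(\phi)\min\{1,2u_\phi/y\}$, because $w(\phi)\ge y\tau/2$ whenever $u_\phi<y/2$. Using (3) for the transitions into light cells, we get

$$D_h\le\sum_{\phi\in\Phi_h\text{ not light}}\nu(\phi)w(\phi)\min\Big\{1,\frac{2u_\phi}y\Big\}+\lambda'\big(|\Phi_h|+C|\Phi_{h+1}|\big).$$

The last terms sum over $h$ to at most $R^-$. Substitute this bound into (5), and use $\log(1+\sum_iz_i)\le\sum_i\log(1+z_i)$ together with $\nu(\phi)w(\phi)\le CR_{h+1}$. This yields

$$\log\frac{R^+}{R^-}-1\le\sum_{\substack{\phi\text{ not light}\\0<\nu(\phi)w(\phi)<CR^+}}\log\Big(1+C\min\Big\{1,\frac{2u_\phi}y\Big\}\Big).\tag{6}$$

*Step 3: integrate over thresholds.* Integrate (6) against $dy/y$ on $[2\eta,1]$. The left side becomes the right side of the lemma.

A medium cell appears only when $y>u_\phi$. It contributes nothing if $u_\phi=0$, and otherwise at most

$$\int_{u_\phi}^\infty\log\Big(1+\frac{2Cu_\phi}y\Big)\frac{dy}y=J.$$

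A heavy cell has $\nu(\phi)\tau\ge\lambda$. It therefore appears only when $0<y-u_\phi<CR^+/\lambda=\eta/(CN)$. Since $y\ge2\eta$, it contributes at most $\log(1+C)/(2CN)\le1/(2N)$. Summing over cells completes the proof. ∎

### B.4 Proof of Theorem 5.1

We have already shown that $\log\bar{\mathsf C}_\varepsilon\le H\log C$. This implies the second bound if $m>H$, if $C>H$, or if $H$ is bounded. So assume that $m,C\le H$ and that $H$ is large. Then $N\le mH\le H^2$.

Set $\eta=H^{-1/4}$ and $\lambda_i=\frac{\varepsilon}{mC}H^{-9i}$. Some cell of layer 1 has $\rho(\phi)g(\phi)\ge\varepsilon/m$, and by (2) its weight is at least $\lambda_0$. Therefore

$$\varepsilon/m\le\tau(\lambda_0)\le\tau(\lambda_1)\le\dots\le1.$$

Let $K\ge0$ be the least integer with $\lambda_K<\nu(\mathcal I)$. Among the indices $1\le i<K$, at most $\eta^{-1}\log(m/\varepsilon)$ satisfy $\tau(\lambda_{i-1})<(1-\eta)\tau(\lambda_i)$. For every other index, Lemma B.2 shows that the number $B_i$ of cells with weight in $[\lambda_i,\lambda_{i-1})$ satisfies

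$$B_iJ\ge\log\frac{H^{1/4}}2\cdot\log\frac{H^{7/4}}{2e}-\frac12\ge\frac{\log^2H}5.$$

The bands are disjoint, so there are at most $5mHJ/\log^2H$ indices of this second kind. Consequently

$$\log\frac{v}{\nu(\mathcal I)}\le\log\frac1{\lambda_K}\le\log\frac{mC}\varepsilon+9\log H\Big(1+H^{1/4}\log\frac m\varepsilon+\frac{5mHJ}{\log^2H}\Big),$$

which is the stated bound. ∎

For $\varepsilon\ge e^{-\sqrt H}$ we have $H^{1/3}\log(1/\varepsilon)\le H^{5/6}=O(\Lambda)$. This proves the upper bound in Theorem 3.2.

## Appendix C. Missing Details from Section 3.2

**Lemma C.1.** *If $H\ge H_0$ and $k\le\lceil\log H\rceil$, then*

$$L=O\Big(1+\frac{\log H}{k\log(1/\theta)}\Big),\qquad j\ge2k,\qquad H\le2j(L+1).$$

*If moreover $k=\min\{m-2,\lceil\log H\rceil\}$, $C\ge16$ and $\log(1/\theta)\ge\frac18\log C$, then $j\log(1/\theta)=\Omega(\Lambda)$.*

*Proof.* By concavity,

$$\log\frac1\delta=\log\Big(\frac67+\frac1{7\theta}\Big)\ge\frac17\log\frac1\theta.$$

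In particular $\delta$ is bounded away from $1$. So $e\ell\delta^{\ell-1}\le\frac12\delta^{\ell/2}$ for all $\ell$ above an absolute constant, which gives the bound on $L$.

Thus $L=O(\log H)$ and $j=\Omega(H/\log H)$, and the next two claims follow for large $H$. The last claim follows from $j\ge H/(2(L+1))$ and $k\ge\min\{m/3,\log H\}$. ∎

**Lemma C.2.** *Let $Z_2,\dots,Z_H$ be a Markov chain on $\{0,\dots,k+1\}$ with $Z_2\le1$. Suppose that:*

- *an ageing step increases $Z$ by at most one;*
- *a recovery step never increases $Z$;*
- *from $1\le Z\le k$, a recovery step decreases $Z$ with probability at least $1-\delta$.*

*Then $\Pr(Z_H\le k)\ge1/2$.*

*Proof.* Call a recovery step a *failure* if it starts in $\{1,\dots,k\}$ and does not decrease $Z$. Given the past, each recovery step is a failure with probability at most $\delta$.

Suppose $Z$ first reaches $k+1$ at the end of round $t$. Let $t'\le t$ be the last round that starts with $Z\le1$, and put $r=t-t'+1$. The chain is never at $0$ during rounds $t',\dots,t$, because a round that visits $0$ ends at a value of at most $1$.

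These rounds contain $r$ ageing steps and raise $Z$ by at least $k$. So $r\ge k$, and at most $r$ of their $rL$ recovery steps decrease $Z$. All the others are failures. For fixed $t'$ and $r$, this has probability at most

$$\binom{rL}{r}\delta^{r(L-1)}\le(eL\delta^{L-1})^r\le2^{-r}H^{-r/k}.$$

The sum over $r\ge k$ is at most $1/H$. There are at most $j\le H/2$ choices of $t'$. ∎

**Proof of Proposition 3.3.** Let $q_h$ be the law of the age under $\pi_b$. The age process depends on the policy only through the root action. So under any policy, age $i$ has probability at most $2q_h(i)$.

Under $\pi_b$, conditionally on the whole age sequence, each flag value has probability in $[1/4,3/4]$. This holds at layer 2 and is preserved by ageing steps. It also holds after every recovery step, because $a_2$ is played with probability at least $1/2$.

Each action is logged with probability at least $\theta^2$. Hence $\mu_h((i,b),a)\ge\theta^2q_h(i)/4$, and (1) holds with constant $8/\theta^2=C$.

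After $t$ ageing steps, $q_h(0)=\theta^t/2$. For $1\le i\le k$, the mass $q_h(i)$ equals $(1-\theta)\theta^{t-i}/2$ if $i\le t$, and is zero otherwise. Thus $q_h(z)\le q_h(z-1)/\theta$ for $1\le z\le k$. Such a cell $z$ consists of the states $(z,0)$ and $(z-1,1)$, and

$$\frac{\mu_h((z,0),a_1)}{\mu_h((z-1,1),a_1)}\le\frac{\frac34\theta^2q_h(z)}{\frac18q_h(z-1)}\le6\theta.\tag{7}$$

At a recovery step, the aggregated chain therefore moves from $z$ to $z-1$ with probability at least $(1-\theta)/(1+6\theta)=1-\delta$. The other conditions of Lemma C.2 hold by construction, so $\bar d_H(\mathcal I)\ge1/2$.

A state in $\mathcal I$ has age at most $k$. This requires the age to stay at $0$ through the first $j-k$ ageing steps. So $d_H^{\pi_b}(\mathcal I)\le\theta^{j-k}\le\theta^{j/2}$. For $C\ge16$ we have $\log(1/\theta)=\frac12\log(C/8)\ge\frac18\log C$, and Lemma C.1 finishes the proof. ∎

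The lower bound in Theorem 3.2 follows, since $\mu_H(\mathcal I,a_1)\le d_H^{\pi_b}(\mathcal I)$.

## Appendix D. Missing Details from Section 4

### D.1 From a Model to a Hard Learning Problem

Fix a cell $\phi$ in a layer $h<H$ and an action $a$. Draw $x\in\phi$ with probability proportional to $\mu_h(x,a)$. Given $x$, draw two independent next cells $Y,Y'$ from $T(\cdot\mid x,a)$. Define a kernel on the support of $Y$ by

$$K(y,y')=\Pr(Y'=y'\mid Y=y).$$

We say that the model has *overlap* if, for every $(\phi,a)$, any two rows of $K$ are within total variation distance $6/7$. It suffices that one next cell has probability at least $1/7$ in every row. This holds, for example, if every state of $\phi$ moves to that cell with probability at least $1/7$.

We call a model *memoryless* if every state is a pair of a cell and a flag, where the flag is drawn independently of the cell and of the past.

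**Lemma D.1.** *Take an $(m,C)$-model with overlap and a function $s:\Phi\to[0,1]$. Define*

$$\bar g(\phi,a)=\sum_{\phi'}\bar T(\phi'\mid\phi,a)g(\phi'),\qquad g(\phi)=s(\phi)+\bar g(\phi,a_1),$$

*with $\bar g=0$ at layer $H$. Suppose that $g\le1$ and $v:=\rho[g]\ge1/2$. Let $p$ be the expected number of visits of $\pi_b$ to cells with $s>0$.*

*Then evaluation to accuracy $1/50$ requires more than $1/(4p)$ admissible samples, even given two candidates for $Q$. The bound extends as follows.*

- *It holds for trajectories if the model is memoryless.*
- *It holds for optimization if layer 1 is a single state at which $s=0$ and $\bar g(\cdot,a_2)=0$.*

*Proof.* We build two problems, indexed by $\sigma=\pm1$.

*Step 1: a correction that is invisible at the level of cells.* Fix $(\phi,a)$. The law of $Y$ is stationary for $K$, and $K$ contracts the oscillation of a function by a factor $6/7$. Hence the series

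$$F=\sum_{t\ge0}K^t\big(g-\bar g(\phi,a)\big)$$

converges, has oscillation at most $7$, and satisfies $F-KF=g-\bar g(\phi,a)$. Define

$$\beta(x,a,y)=KF(y)-\mathbb E[F(Y)\mid x].$$

Both terms are averages of $F$, so $|\beta|\le7$. The definition of $K$ and the equation for $F$ give, respectively,

$$\mathbb E[\beta(x,a,Y)\mid Y]=0,\qquad\mathbb E[\beta(x,a,Y)+g(Y)\mid x]=\bar g(\phi,a).\tag{8}$$

At layer $H$, set $\beta=0$.

*Step 2: rewards.* Let $\kappa_h(a)=\mathbf 1\{a=a_2,\ h\ge2\}$. Given $x\in\phi$, the action $a$ and the next cell $y$, let the reward take values in $\{-1,1\}$ with mean

$$\tfrac1{10}\big[\sigma\big(s(\phi)+\beta(x,a,y)\big)-\kappa_h(a)\big].$$

Backward induction with the second identity in (8) gives

$$Q^{\pi_e}(x,a)=\tfrac1{10}\big[\sigma\big(s(\phi)+\bar g(\phi,a)\big)-\kappa_h(a)\big].$$

This function is constant on cells and lies in $[-1,1]$. Since $\bar g\in[0,1]$, the action $a_1$ is greedy at every layer $h\ge2$. Therefore $Q^\star=Q^{\pi_e}$.

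The value of $\pi_e$ is $\sigma v/10$, so an estimate within $1/50$ determines $\sigma$. In the optimization case, the two root actions have values $\sigma v/10$ and $0$. A policy that takes the worse one with probability at least $1/2$ loses at least $1/40$. So a $1/50$-optimal policy also determines $\sigma$.

*Step 3: data at the level of cells.* Replace every state in the data by its cell. The law of $(\phi,a,y)$ does not depend on $\sigma$. If $s(\phi)=0$, the first identity in (8) shows that the mean of the reward given $(\phi,a,y)$ does not depend on $\sigma$ either. The reward is binary, so the same is true of its law. The two laws of an admissible sample are therefore within total variation distance $p$.

In a memoryless model, the current flag is independent of the history of cells, actions and rewards. Each step of a trajectory then has the same conditional law, given its cell, as an admissible tuple. The trajectories for $\sigma=\pm1$ can be coupled to agree until they visit a cell with $s>0$, so their distance is also at most $p$. With $n\le1/(4p)$ samples, the distance is at most $1/4$ in either case.

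*Step 4: hiding the states.* Give each cell $\phi$ a set of $|\phi|W$ labels, where $W$ is large. Split these labels uniformly at random into blocks of size $W$, one for each state of $\phi$. The labels are the states of a new MDP, in which entering $x$ means entering a uniform label from its block. Rewards, transitions and $\pi_b$ depend on a label only through its block.

The cells and the two candidate $Q$-functions do not depend on the split. A policy on labels induces a randomized policy $\pi$ on the original states. A label in the block of $x$ is then visited with probability $d_h^\pi(x)/W$, which is at most $C\mu_h(x,a)/W$ for either action $a$. So (1) is preserved.

The data contain at most $2Hn$ label draws, and two of them coincide with probability at most $(2Hn)^2/W$. Condition on the underlying data and on there being no coincidence. By the symmetry of the random split, the labels are then uniformly random distinct labels from the observed cells. This law depends only on the cell-level data.

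For large $W$, the two data laws, averaged over the split, are thus at distance less than $1/2$. A learner that succeeds with probability $3/4$ on every instance would force a distance of at least $1/2$. ∎

### D.2 Proof of Theorem 4.1

We check that Example 2 has overlap.

- The root is a single state, so the rows of $K$ are equal.- At an ageing step, every state of cell $z$ moves to cell $\min\{z+1,k+1\}$ with probability at least $1-\theta>1/7$.
- At a recovery step under $a_2$, every state keeps its cell number with probability at least $1/2$.
- At a recovery step under $a_1$, the cell numbers $0$ and $k+1$ do not change.

The remaining case is a recovery step under $a_1$ from a cell $1\le z\le k$. If $Y=z-1$, the state was flagged. If $Y=z$, then by (7) it was flagged with conditional probability at least $\theta/(\theta+6\theta)=1/7$. The two rows of $K$ therefore differ by at most $\frac67(1-\theta)$.

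Apply Lemma D.1 with $s=\mathbf 1_{\mathcal I}$. Proposition 3.3 gives $v\ge1/2$ and $p\le\exp(-\Omega(\Lambda))$. Cell $k+1$ is absorbing under $a_1$, so $g$ vanishes there. Hence the condition for optimization also holds. ∎

### D.3 Proof of Theorem 4.2

**A memoryless ladder.** Let $C\ge16$, $\theta\in\{C^{-1/4},1/2\}$ and $\alpha=2/(C\theta)\le1/4$. After the root, a state is a pair $(z,b)$ and lies in cell $z$. The flag $b\in\{0,\frac12,1\}$ is drawn afresh at each layer, with probabilities $1-2\alpha,\alpha,\alpha$.

The root actions $a_1$ and $a_2$ lead to $z=0$ and $z=k+1$. Later actions do not affect transitions. At an ageing step, $z$ follows the ageing rule. At a recovery step, if $1\le z\le k$, then $z$ decreases by one with probability $b$. Otherwise it is unchanged.

The logging policy is uniform at the root. Elsewhere it plays $a_1$ with probability $2/C$, $\theta$ or $1/2$, according as $b=0$, $\frac12$ or $1$. Every action has probability at least $2/C$, and the root costs a factor $2$. So (1) holds.

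Among the $a_1$-transitions from a cell, the three flags have relative weights

$$w_0\le2/C=\alpha\theta,\qquad w_{1/2}=\alpha\theta,\qquad w_1=\alpha/2.$$

At a recovery step from $1\le z\le k$, the aggregated odds of staying are therefore at most $3\theta\le\delta/(1-\delta)$. Lemma C.2 gives $\bar d_H(\mathcal I)\ge1/2$, where $\mathcal I$ again consists of the cells $0,\dots,k$ of layer $H$.

Overlap needs a new check only at recovery steps from $1\le z\le k$.

- Under $a_1$, given $Y=z$, the flag is $\frac12$ with probability at least $1/3$. Given $Y=z-1$, the flag is at least $\frac12$. So both rows of $K$ put mass at least $1/6$ on $z-1$.
- Under $a_2$, the flags $\frac12$ and $1$ have weights $\alpha(1-\theta)\ge\alpha/2$ and $\alpha/2$. Given $Y=z-1$, the flag is thus $\frac12$ with probability at least $1/3$. Given $Y=z$, the flag is at most $\frac12$. So both rows put mass at least $1/6$ on $z$.

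Lemma D.1 now applies with $s=\mathbf 1_{\mathcal I}$, for both tasks and both data models. It remains to bound $p=d_H^{\pi_b}(\mathcal I)$. In the true process, a recovery step lowers $z$ with probability at most $3\alpha/2=3/(C\theta)$.

**Part (a).** Take $\theta=C^{-1/4}$ and $k=\min\{m-2,\lceil\log H\rceil\}$. Lemma C.1 gives $L=O(1+(\log H)/m)$. So $L+1\le\sqrt C=\theta^{-2}$ if $C_0$ is large enough.

Call a step *lucky* if it is an ageing step that stays at $0$, or a recovery step that lowers $z$. Ending in $\mathcal I$ requires at least $j-k\ge y:=\lceil j/2\rceil$ lucky steps. Given the past cells, an ageing step is lucky with probability at most $\theta$, and a recovery step with probability at most $3\theta^3$. Since $H\le2j(L+1)$, these bounds sum to at most

$$j\theta+3H\theta^3\le7j\theta.$$

A union bound over sets of $y$ steps gives

$$p\le\frac{(7j\theta)^y}{y!}\le(14e\theta)^y\le\theta^{j/4},$$

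again for large $C_0$. By Lemma C.1, this is $\exp(-\Omega(\Lambda))$.

**Part (b).** Take $\theta=1/2$ and $k=1$, so that $L=O(\log H)$. Consider two consecutive rounds. From any starting cell, the first ends with $z\ge1$ with probability at least $1/2$. The second then contains no recovery with probability at least $(1-6/C)^L=H^{-O(1/C)}$, in which case it ends in the absorbing cell. Therefore

$$p\le\exp\big(-\tfrac12\lfloor j/2\rfloor H^{-O(1/C)}\big).$$

Since $j=\Omega(H/\log H)$, the claim follows.

**Part (c).** Use a different memoryless model, with a live cell, a dead cell and a uniform flag $b\in\{0,1\}$. Let $\ell=\lceil C(\log H)/8\rceil$. Divide the layers into $j=\lfloor H/(\ell+1)\rfloor$ complete blocks of $\ell+1$ layers, and possibly one incomplete block.

Each block starts in the live cell, whatever happened before. Within a block, a live state with $b=0$ dies with probability $1/2$, and every other state stays in its cell. Actions have no effect. The logging policy plays $a_1$ with probability $1/C$ if $b=0$, and $1/2$ if $b=1$. This is a $(2,C)$-model with overlap.

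The true process dies with probability $1/4$ per step, and the aggregated chain with probability $1/(C+2)$. The aggregated chain therefore survives a complete block with probability

$$u=\Big(1-\frac1{C+2}\Big)^\ell\ge e^{-\ell/C}\ge H^{-1/4}.$$

Since $C\le\sqrt H$, we have $ju\ge1$ for large $H$. Put $s=1/(2ju)$ on the last live cell of each complete block, and $s=0$ elsewhere. Then $v=1/2$ and $g\le1$. Finally,

$$p\le H(3/4)^\ell\le H^{1-C/28},$$

and Lemma D.1 gives the claim. ∎

## Appendix E. Upper Bound for Evaluation and Optimization

**Proof of Theorem 5.2.** Let $\xi=\varepsilon/(6H^2)$. Let $\mathsf G$ be the bound on $\bar{\mathsf C}_\xi$ from Theorem 5.1, or from Theorem 3.1 if $m=2$. Call a pair $(\phi,a)$ *rare* if $\mu_h(\phi,a)<\lambda:=\xi/(m\mathsf G)$.

*Algorithm.* Split the samples into $H+1$ batches, each of size $\Theta(\lambda^{-1}\xi^{-2}\log(mH/\zeta))$. Set $\widehat V=0$ beyond layer $H$, and do the following for $h=H,\dots,1$.

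1. Average $r+\widehat V(\phi')$ over the layer-$h$ transitions from $(\phi,a)$ in batch $h$. Clip the result to $[-1,1]$ and call it $\widehat Q(\phi,a)$. Use $0$ if there are no such transitions.
2. Set $\widehat V=\widehat Q(\cdot,a_1)$ for evaluation, and $\widehat V=\max_a\widehat Q(\cdot,a)$ for optimization.

For evaluation, return the average of $\widehat V$ over the initial states of the last batch. For optimization, return the greedy policy $\widehat\pi$.

*Analysis.* By the Chernoff and Hoeffding inequalities, the following hold with probability at least $1-\zeta$. Every average at a pair that is not rare is within $\xi$ of its conditional mean, and so is the final average. We work on this event.

For evaluation, let $\pi=\pi_e$. For optimization, let $\pi(\phi)$ maximize $|\widehat Q-Q|(\phi,a)$ over $a$. Put $E(\phi)=|\widehat Q-Q|(\phi,\pi(\phi))$, so that $|\widehat V-V|\le E$. Because $Q$ is constant on cells, it satisfies the cell-averaged Bellman equation. Therefore

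$$E(\phi)\le\xi+2\cdot\mathbf 1\{(\phi,\pi(\phi))\text{ is rare}\}+\sum_{\phi'}\bar T(\phi'\mid\phi,\pi(\phi))E(\phi').\tag{9}$$

Start the aggregated chain of $\pi$ at any layer $h$, from the occupancy measure $d_h^{\pi'}$ of any policy $\pi'$. By (1), condition (2) holds for this initial law, so the bounds of Appendix B apply. The rare cells of a layer have total $\nu$-mass less than $m\lambda=\xi/\mathsf G$. Their aggregated probability is therefore less than $\xi$, since otherwise the ratio would exceed $\mathsf G$. Unrolling (9) gives

$$d_h^{\pi'}[E]\le3H\xi.$$

The evaluation error is thus at most $(3H+1)\xi\le\varepsilon$. For optimization, the performance difference identity gives

$$V^\star(\rho)-V^{\widehat\pi}(\rho)=\sum_h\mathbb E^{\widehat\pi}\big[V^\star(x_h)-Q^\star(x_h,a_h)\big]\le2\sum_hd_h^{\widehat\pi}[E]\le6H^2\xi=\varepsilon.$$

The total sample size is $O(mH\mathsf G\,\xi^{-3}\log(mH/\zeta))$. Substituting the two values of $\mathsf G$ gives the stated bounds. ∎

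**Proof of Corollary 5.3.** For each pair $f,f'\in\mathcal F$, aggregate the states by the value of $(f(x,a_1),f'(x,a_1))$. Run the evaluation algorithm above, which uses only the action $a_1$, with $\zeta=1/(4|\mathcal F|)$. Call its output $\widehat v_{f,f'}=\widehat v_{f',f}$.

Let $f^\star=Q^{\pi_e}$. With probability at least $3/4$, every $\widehat v_{f^\star,f'}$ is within $\varepsilon$ of the true value. Choose any $f$ whose row $(\widehat v_{f,f'})_{f'}$ has diameter at most $2\varepsilon$. Such a row exists, because the row of $f^\star$ qualifies. The chosen row contains $\widehat v_{f,f^\star}$, so each of its entries is within $3\varepsilon$ of the true value. Return any of them. ∎
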